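# Competitive Distribution Estimation with Side Samples and Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a discrete distribution from $n$ samples with two kinds of side information: samples from $K$ other distributions on the same alphabet, and a partition of the alphabet. Nothing is assumed about how the side information relates to the target. We ask how closely one estimator can match, on every instance, the best label-invariant estimator designed for that instance. Under Poisson sampling and KL loss, with $n$ and the alphabet size above an absolute constant, we determine the minimax regret up to absolute constants, for every $K$, all side sample sizes and every partition. The regret is of order $\log(1+s^*/n)$, where $s^*$ is an effective alphabet size defined by counting lattice points in an ellipsoid. A multivariate smoothed Good–Turing estimator attains it. On a large alphabet without a partition, the regret with one side sample of size $m$ vanishes if and only if $m=o(n^3)$. With $K$ side samples of size $n$, it vanishes if and only if $K=o(\log n)$.

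## I. Introduction

Suppose that we see $n$ independent samples from a distribution $\pi$ on $d$ symbols and wish to estimate it. In language modeling, $\pi$ may be the law of the word that follows 'big', and $d$ is far larger than $n$. We have usually also seen the words that follow 'large' and 'huge', and we may know a grouping of the vocabulary. This article determines when such side information can be put to its best use by an estimator that is not told how it relates to $\pi$.

Balasundaram and Thangaraj [1] proposed two models of side information. In the first, $\pi$ lies within distance $\Delta$ of a guess, which in their experiments is computed from samples of similar words. They interpolate between the guess and the empirical distribution, and observe that $\Delta$ must be tuned. In the second, the alphabet is split into two known sets, and they run Good–Turing estimation on each. They leave lower bounds for this model open. A sequel [2] treats KL loss, several synonyms, and guesses estimated from samples, again given the distance to the target. These works do not compare their estimators, instance by instance, with other ways of using the same data.

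Without side information, such comparisons are the subject of competitive estimation [3], [4]. The benchmark is the best estimator that is designed for $\pi$ but treats the labels of the symbols symmetrically. In KL loss, Orlitsky and Suresh [3] proved a regret lower bound of $\min(d/n,n^{-2/3})$ up to logarithms. Han, Niles-Weed, Shen and Wu [5] attained this rate within a factor $\log^{14}(nd)$.

Other related work includes Good–Turing estimation with a second predictor [6], competitive $N$-gram smoothing [7], and estimation of the unseen from several populations [8]. Empirical Bayes results in squared error cover normal means with an auxiliary sequence [9] and multivariate Poisson means with light-tailed priors [10], [11]. We are not aware of earlier bounds on competitive KL regret with side samples.

We combine the two kinds of side information in [1] and drop the assumption that they are accurate. The benchmark is the best estimator that is invariant under relabeling within the classes of the partition. It includes two-level Good–Turing estimation and every interpolation of the empirical distributions, with the best weights for the instance at hand. We use KL loss, as in [2], [3], [5], rather than the squared error of [1]. We use Poisson sampling, as in [5].

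For $n$ and $d$ above an absolute constant, we find the minimax regret up to constants that depend on no parameter of the problem. The answer locates a limit: more side data helps the benchmark, and beyond an explicit threshold no estimator can keep up with it.

Our estimator smooths the Good–Turing formula [12] by local linear combinations of frequencies of frequencies, an idea used for one sample in [13]. Earlier analyses compare the invariant oracle with a coordinatewise rule [5], [14], [15]. We make such a comparison separately in small cells of count vectors, using the "clones" argument of Feldman, McMillan and Talwar [16]. Shrinking an ellipsoid then pays for all factors that are logarithmic, or exponential in the dimension. The lower bound uses Shannon's random coding.

**Organization of the Paper.** Section II gives notation and preliminaries. Section III states the problem, the main theorem and the estimator. Section IV works out examples, Section V concludes, and Section VI contains the proofs.

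## II. Notation and Preliminaries

### A. Notation

Let $\mathbb N=\{0,1,\dots\}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between uses, and $\asymp$ denotes equality up to such constants.

An instance is a tuple $\Pi=(\pi,\pi^{(1)},\dots,\pi^{(K)})$ of arbitrary distributions on $[d]$. Zero probabilities are allowed. The sample sizes $m_0=n,m_1,\dots,m_K$ are positive integers. For a symbol $k$, put
$$\theta_k=\theta_{k0}=n\pi_k,\qquad \theta_{kj}=m_j\pi^{(j)}_k\quad(j\ge1).$$
Its counts in the $K+1$ samples are independent Poisson variables with these means, independently of the other symbols. They form its *count vector*, whose law on $\mathbb N^{K+1}$ is $P_k$. We write $e_0=(1,0,\dots,0)$.

We are also given a partition $\mathcal A$ of $[d]$ into *classes*.

### B. Preliminaries

*1) The loss.* The function $\ell(u,v)=u\log(u/v)-u+v$ satisfies
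$$(\sqrt u-\sqrt v)^2\le \ell(u,v)\le \frac{(u-v)^2}{v},\qquad \ell(u,v)\le C\Big(1+\log_+\frac uv\Big)(\sqrt u-\sqrt v)^2. \tag{1}$$

*2) Poisson variables.* For $Y\sim\mathrm{Poi}(\theta)$ we have $\mathbb E[Yf(Y-1)]=\theta\,\mathbb Ef(Y)$ and $\mathbb E(\sqrt Y-\sqrt\theta)^2\le1$. The Chernoff bound gives
$$\mathbb P(Y\ge y)\le e^{-\ell(y,\theta)}\ \ (y\ge\theta),\qquad \mathbb P(|\sqrt Y-\sqrt\theta|\ge u)\le 2e^{-u^2}. \tag{2}$$

*3) The invariant oracle.* The risk of an estimator is $R(\hat\pi,\Pi)=\mathbb E\,d_{KL}(\pi\|\hat\pi)$. An estimator is *invariant* if relabeling the symbols within classes, in all samples at once, relabels its output in the same way. Let $R^{(\mathsf{or})}(\Pi)$ be the least risk of an invariant estimator on $\Pi$.

This oracle has a standard Bayesian form [5], [14]. Let $\sigma$ be a uniformly random class-preserving permutation. Let *label* $i$ carry *symbol* $\sigma(i)$. We write $N^k$ for the count vector of symbol $k$, so the observations are $N_i=N^{\sigma(i)}$. With $N=(N_i)_i$, define
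$$\delta_i=\mathbb E[\theta_{\sigma(i)}\mid N].$$
The Bayes rule $\delta/n$ is invariant, and an invariant estimator has the same risk under every relabeling. So $\delta/n$ attains $R^{(\mathsf{or})}(\Pi)$. The risk of any estimator, averaged over relabelings, exceeds $R^{(\mathsf{or})}(\Pi)$ by exactly
$$\mathbb E\,d_{KL}(\delta/n\,\|\,\hat\pi). \tag{3}$$

## III. Problem Formulation and Results

### A. The minimax regret

The estimator knows $\mathcal A$, the sizes $m_j$ and the counts. The quantity of interest is
$$\mathcal R^*=\inf_{\hat\pi}\sup_{\Pi}\big[R(\hat\pi,\Pi)-R^{(\mathsf{or})}(\Pi)\big].$$
For $\beta\in(0,\infty)^{K+1}$, define
$$V(\beta)=\Big|\Big\{a\in\mathbb N^{K+1}:\sum_{j=0}^K\beta_ja_j^2\le1\Big\}\Big|,\qquad s(\beta)=\sum_{j=0}^K\beta_jm_j+\sum_{A\in\mathcal A}\min\{|A|,V(\beta)\}.$$
The *effective alphabet size* is $s^*=\inf_\beta s(\beta)$.

**Theorem III.1.** *There is an absolute constant $n_0$ such that, for all $n,d\ge n_0$, all $K\ge0$, all $m_1,\dots,m_K$ and all partitions $\mathcal A$,*
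$$\mathcal R^*\asymp\log\Big(1+\frac{s^*}{n}\Big).$$

**Remarks.** (1) The ordinary minimax KL risk is of order $\log(1+d/n)$ [17]. So competing with all invariant uses of the side information is as hard as learning an arbitrary distribution on $s^*$ symbols.

(2) Informally, $s^*$ is the number of symbols that the data can tell apart. The square roots of the counts locate the square roots of the means to within a constant. At most $\sum_j\beta_jm_j$ symbols have these square roots outside the ellipsoid, and each class has about $V(\beta)$ distinguishable positions inside it.

(3) Letting $\beta\to0$ gives $s^*\le d$. Since $V(\beta)\ge\beta_0^{-1/2}$, we also have $s^*\ge\min(d,n^{1/3})$.

### B. The estimator

Fix $\beta$, and write $V=V(\beta)$ and $s=s(\beta)$. A class is *large* if it has more than $V$ symbols. Let $\lambda_0$ be the least power of two that is at least $C_0\max(1,s/n)^4$, where $C_0$ is a sufficiently large absolute constant.

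For a count vector $x\neq0$, put $a_j=\lfloor\sqrt{x_j}\rfloor$ and $\bar a_j=\max(a_j,1)$. Let $r\ge1$ be the number of nonzero $a_j$. Let the *level* $\lambda$ be the largest integer power of two with $\lambda\sum_j\beta_ja_j^2\le1$. For $\lambda\ge\lambda_0$, put $T=\lceil5\log\lambda\rceil$; we may assume $T\ge21$. All these quantities depend only on $a$.

*Cells.* Suppose $\lambda\ge\lambda_0$. For each $j$, split $\{a_j^2,\dots,a_j^2+2a_j\}$ into $\min(2a_j+1,3T)$ intervals whose sizes differ by at most one. A *cell* is a product of such intervals. Each $a$ has at most $(3T)^r$ cells, and their side lengths $h_j$ satisfy
$$\bar a_j/(3T)\le h_j\le 1+a_j/T. \tag{4}$$

*Kernel.* Identify an interval of size $h$ with $\{1,\dots,h\}$. Give it the probability weights $\omega(y)\propto y(h+1-y)$, and let $q_0,\dots,q_{h-1}$ be the orthonormal polynomials. On a cell $B$, take products to get a weight $\omega$ and polynomials $q_b$, where $b=(b_0,\dots,b_K)$. Let $g$ be the joint mass function of independent Poisson variables with means $\bar a_j^2$. For $x,y\in B$, set
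$$G_x(y)=\omega(y)\sum_{b_0+\dots+b_K\le Tr}q_b(x)q_b(y),\qquad \kappa_x(y)=\frac{g(x)}{g(y)}\,G_x(y).$$
Both functions are zero for $y\notin B$.

*Estimate.* Consider a label $i$ in class $A$ with $N_i=x$. Let $\phi_y$ be the number of labels in $A$ with count vector $y$.

1. If $A$ is not large, or if $x\ne0$ and $\lambda<\lambda_0$, set $\hat\theta_i=x_0+1$.
2. If $A$ is large and $x=0$, set $\hat\theta_i=(\phi_{e_0}+1)/\phi_0$.
3. Otherwise, let $\hat\theta_i$ be the point of $\{u\ge e^{-Tr}:|\sqrt u-a_0|\le Tr\}$ nearest to
$$\frac{\sum_y\kappa_x(y)\,(y_0+1)\,\phi_{y+e_0}}{\sum_y\kappa_x(y)\,\phi_y}. \tag{5}$$
The ratio is read as zero if its denominator vanishes.

The output is $\hat\pi_i=\hat\theta_i/\sum_{i'}\hat\theta_{i'}$. With a point mass at $x$ in place of $\kappa_x$, (5) would be the Good–Turing formula.

**Theorem III.2.** *For every $\beta$ and every instance $\Pi$, this estimator satisfies*
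$$R(\hat\pi,\Pi)\le R^{(\mathsf{or})}(\Pi)+C\log\big(1+s(\beta)/n\big).$$

Any $\beta$ with $s(\beta)\le2s^*$ gives the upper bound in Theorem III.1. This choice depends only on the sample sizes and class sizes. No similarity parameter is needed.

## IV. Examples

The next result evaluates $s^*$ in most cases of interest.

**Theorem IV.1.** *Suppose that there are $w$ classes of equal size, and let*
$$\bar s=\max_{J\subseteq\{0,\dots,K\}}\Big(w^2\prod_{j\in J}m_j\Big)^{1/(|J|+2)}.$$
*Then*
$$\min(d,\bar s)\le s^*\le 31\bar s+2\sum_{j:\,m_j<30\bar s}m_j .$$

In particular, $s^*$ is within a factor $C(K+1)$ of $\min(d,\bar s)$. We assume $n,d\ge n_0$ below.

**One similar word.** Let $w=1$, $K=1$, $m_1=m$ and $d\ge\max(n,m)$. Then
$$\mathcal R^*\asymp\begin{cases}n^{-2/3},& m\le n^{1/3},\\ (m/n^3)^{1/4},& n^{1/3}\le m\le n^3,\\ \log(1+m/n^3),& m\ge n^3.\end{cases}$$
For a fixed number $K\ge1$ of side samples of size $m$, the regret vanishes if and only if $m=o(n^{1+2/K})$.

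The gain from a side sample can be large. Take $m=n^2$ and $d=\lceil n^{3/2}\rceil$, where the minimax risk from the target sample alone is of order $\log n$. If $\pi^{(1)}$ happens to equal $\pi$, the add-one estimator on the side sample has risk at most $d/m$. Our estimator then has risk $O(n^{-1/4})$, without being told of the equality.

**Many similar words.** Let $w=1$, $d\ge n$ and $m_1=\dots=m_K=n$. If $K\le\frac12\log n$, then $30\bar s\le n$, so
$$\mathcal R^*\asymp n^{-2/(K+3)}$$
with constants independent of $K$. For larger $K$ the regret is at least $c$. It therefore vanishes if and only if $K=o(\log n)$.

**A partition alone.** For $K=0$ and $w\le n$ equal classes,
$$\mathcal R^*\asymp\min\{d/n,(w/n)^{2/3}\}.$$
For $w=1$ this agrees with the rate of [3], [5], without logarithmic factors. For $w=2$ it gives matching bounds, in KL regret, for side information of the two-level kind in [1].

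**Many rare words.** A different rate appears when the side data is spread over many small samples.

**Theorem IV.2.** *Let $w=1$ and $d\ge n\ge n_0$. If $K\ge\log n$ divides $n$ and $m_1=\dots=m_K=n/K$, then*
$$\mathcal R^*\asymp\frac{\log(eK/\log n)}{\log n}.$$

Here the regret vanishes if and only if $K=n^{o(1)}$.

## V. Conclusions

Under Poisson sampling, one number $s^*$ determines the KL cost of learning how to use side samples and a partition. When $s^*=o(n)$, a smoothed Good–Turing estimator asymptotically matches every invariant method, however that method is tuned. Otherwise no estimator does, and vanishing regret requires restricting the instances or the competing methods. Our constants are large, and we have not tested the estimator on data. We have also not treated fixed sample sizes.

## VI. Proofs

### A. Proof of Theorem III.2

The estimator is invariant, so its regret equals (3). We work in the relabeled model of Section II.

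We often *reveal* extra information to the oracle. Let $\delta_i'$ be the conditional mean of $\theta_{\sigma(i)}$ given $N$ and this information. By Jensen's inequality, replacing $\delta_i$ by $\delta_i'$ can only increase the expectation of $\ell(\delta_i,\hat\theta_i)$, or of $(\delta_i-\hat\theta_i)^2/\hat\theta_i$, on an event determined by $N$.

**Lemma VI.1.** *Summing over the labels handled by rules 1 and 2,*
$$\mathbb E\sum_i(\delta_i-\hat\theta_i)^2/\hat\theta_i\le C\lambda_0s .$$

*Proof.* For rule 1, reveal $\sigma$. Let $Y\sim\mathrm{Poi}(\theta)$ and $\chi(Y)=(\theta-Y-1)^2/(Y+1)$. Since $\mathbb E[\theta/(Y+1)]\le1$, we have $\mathbb E\chi(Y)\le1$. Also
$$\mathbb E[Y\chi(Y)]=\theta\,\mathbb E\chi(Y+1)\le\theta\,\mathbb E[2\chi(Y)+1]\le3\theta .$$
The classes that are not large contribute at most their total size, which is at most $s$. A count vector $x$ of level below $\lambda_0$ satisfies $1<\lambda_0\sum_j\beta_jx_j$. These vectors therefore contribute at most
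$$\lambda_0\sum_{k,j}\beta_j\,\mathbb E[N^k_j\,\chi(N^k_0)]\le3\lambda_0\sum_j\beta_jm_j .$$

For rule 2, fix a large class $A$ and reveal the set of its symbols with zero count vector. Put $M=\sum_{k\in A}\theta_k\mathbf 1\{N^k=0\}$ and $\phi=\phi_{e_0}$. Then $\delta_i'=M/\phi_0$, and the class contributes at most $\mathbb E[(M-\phi-1)^2/(\phi+1)]$.

The identity $\theta_kP_k(0)=P_k(e_0)$ gives $\mathbb EM=\mathbb E\phi$ and $\mathbb E[M/(\phi+1)]=\mathbb P(\phi\ge1)\le1$. Now expand $\mathbb E[M^2/(\phi+1)]$ over pairs of symbols.

- By the same identity used twice, the off-diagonal terms total $\mathbb E[\phi\,\mathbf 1\{\phi\ge2\}]\le\mathbb E\phi$.
- The diagonal terms with $\theta_k\le V$ total at most $V\,\mathbb E[M/(\phi+1)]\le V$.
- Every other diagonal term is at most $\theta_k^2e^{-\theta_k}\le6\theta_k/V^2\le6\beta_0\theta_k$.

So the class contributes at most $1+V+6\beta_0\sum_{k\in A}\theta_k$. The sum over large classes is at most $Cs$. ∎

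Rule 3 requires bounds on the polynomials.

**Lemma VI.2.** *On an interval of size $h$, we have $|q_b|\le C(b+1)^2$ and $|\omega q_b|\le C(b+1)^2/h$. If $\omega q_b$ is extended by zero, its successive differences are at most $C(b+1)^4/h^2$ in absolute value.*

*Proof.* We have $\omega(y)=6y(h+1-y)/(h(h+1)(h+2))$. Hence $h^{-2}\le\omega\le2/h$, the differences of $\omega$ are at most $6/h^2$, and any $t$ points have mass at least $ct^2/h^2$. This settles $b=0$. If $h\le8(b+1)^2$, all claims follow from $|q_b|\le h$.

Otherwise, let $M$ be the maximum of $|q_b|$ on the real interval $[1,h]$. Markov's inequality for polynomials gives $|q_b'|\le2b^2M/(h-1)\le4b^2M/h$ there. So $|q_b|\ge M/2$ at $h/(16b^2)$ or more integers. Since $q_b$ has norm one, $M\le Cb^2$. The bound on differences follows from those on $\omega$ and $q_b'$. ∎

Define
$$\zeta(\theta,a)=|\sqrt\theta-a|+a\,|\log(\theta/a^2)|\,\mathbf 1\{a\ge10\},\qquad Z_k(a)=\sum_{j:\ j=0\text{ or }a_j\ge1}\zeta(\theta_{kj},a_j).$$
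From now on, $\Gamma$ denotes $T^{Cr}$, where $C$ may change between uses but does not depend on $C_0$. Thus $\Gamma$ absorbs fixed powers of $T$, $r$ and $e^r$.

**Lemma VI.3.** *Let $A$ be a large class and $B$ a cell of level at least $\lambda_0$. With $p_k=P_k(B)$ and $Z_k=Z_k(a)$,*
$$\mathbb E\sum_{i\in A:\,N_i\in B}\ell(\delta_i,\hat\theta_i)\le\Gamma\Big(1+e^{-Tr/2}\sum_{k\in A:\,p_k>0}p_ke^{Z_k}\Big).$$

*Proof.* Let $B^+=B\cup(B+e_0)$. Since $y_0+1\ge\bar a_0^2$ on $B$,
$$P_k(B+e_0)\le p_k\theta_k/\bar a_0^2\le p_k(1+Z_k)^2. \tag{6}$$
Symbols with $p_k=0$ can therefore be ignored. Call a remaining symbol of $A$ *typical* if $Z_k\le Tr$, and *atypical* otherwise. Put
$$\mu=\sum_{k\text{ typical}}p_k,\qquad \eta=\sum_{k\text{ atypical}}p_kZ_k^3 .$$
If $\mu=0$, only the last step below is needed.

*Step 1: The kernel.* At most $r$ coordinates have $h_j\ge2$. The sum defining $G_x$ thus has at most $\binom{Tr+r}{r}\le\Gamma$ terms, and each has $\prod_j(b_j+1)\le(T+1)^r$. Lemma VI.2 gives
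$$|G_x(y)|\le\Gamma/|B|,\qquad |G_x(y-e_0)-G_x(y)|\le\Gamma/(h_0|B|).$$

A step in coordinate $j$ within $B$ changes $g$ by a factor at most $(1+1/a_j)^2$. By (4), $g$ varies by a factor at most $e^r$ on $B$, and at most $4e^r$ on $B^+$. Put $\kappa_x^+(y)=y_0\kappa_x(y-e_0)$. Since $y_0g(y)=\bar a_0^2g(y-e_0)$,
$$\kappa_x^+(y)-\bar a_0^2\kappa_x(y)=\bar a_0^2\,\frac{g(x)}{g(y)}\,[G_x(y-e_0)-G_x(y)].$$
Using (4) again,
$$|\kappa_x|\le\Gamma/|B|,\qquad|\kappa_x^+-\bar a_0^2\kappa_x|\le\Gamma\bar a_0/|B|. \tag{7}$$

For $x,y\in B$ we have
$$\frac{P_k(y)}{g(y)}=\frac{P_k(x)}{g(x)}\,e^{u_k(y)},\qquad u_k(y)=\sum_{j:\,h_j\ge2}(y_j-x_j)\log\frac{\theta_{kj}}{a_j^2}.$$
If $h_j\ge2$, then $a_j\ge T\ge10$. So $|u_k|\le Z_k/T\le r$ for typical $k$. With $\rho=e^{2r}$, it follows that
$$L_k(x):=|B|\,P_k(x)/p_k\in[1/\rho,\rho].$$

On $B$, the Taylor polynomial of degree $Tr$ approximates $e^{u_k}$ within $e^r(e/T)^{Tr}\le e^{-Tr}$. Summing a polynomial of total degree at most $Tr$ against $G_x$ returns its value at $x$. Hence, for typical $k$,
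$$|\mathbb E\kappa_x(N^k)-P_k(x)|\le\Gamma e^{-Tr}P_k(x),\qquad\mathbb E\kappa_x^+(N^k)=\theta_k\,\mathbb E\kappa_x(N^k). \tag{8}$$

We will compare both the oracle and the estimator with
$$\bar\theta(x)=\frac1{\mu_x}\sum_{k\text{ typical}}p_kL_k(x)\theta_k,\qquad \mu_x=\sum_{k\text{ typical}}p_kL_k(x)\in[\mu/\rho,\rho\mu].$$
The typical $\theta_k$, their weighted averages and $\hat\theta_i$ all lie in $I=\{u\ge0:|\sqrt u-a_0|\le Tr\}$. For $u,v\in I$,
$$(\sqrt u-\sqrt v)^2\le\Gamma,\quad (u-v)^2\le\Gamma(u+v),\quad|u-\bar a_0^2|\le\Gamma\bar a_0. \tag{9}$$
Also
$$\sum_{k\text{ typical}}p_k(\theta_k+\bar\theta(x))\le\Gamma\mu\bar\theta(x). \tag{10}$$
If $\bar\theta(x)=0$, the centered sums divided by it below vanish, and we read those ratios as zero.

*Step 2: The oracle.* Let $S$ be the set of typical symbols whose count vector lies in $B$. Reveal $\sigma(i)$ for every label that does not carry a symbol of $S$. Conditionally, the symbols of $S$ are assigned uniformly to the remaining labels, and their count vectors are independent with laws $\tilde P_k=P_k(\cdot\mid B)$.

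Fix a remaining label $i$. Let $\alpha_k$ be the conditional probability that $\sigma(i)=k$, given also the count vectors of all other labels. With $x=N_i$,
$$\delta_i'=\frac{\sum_{k\in S}\alpha_kL_k(x)\theta_k}{\sum_{k\in S}\alpha_kL_k(x)} .$$
Let $\delta^S(x)$ be the same expression with $\alpha_k=1/|S|$. We claim that $H^2=\sum_{k\in S}(\sqrt{\alpha_k}-|S|^{-1/2})^2$ satisfies
$$\mathbb E[H^2\mid S]\le2\rho^2/|S|. \tag{11}$$

This is trivial if $|S|=1$. Otherwise, let $Q_k$ be the law of the count vectors at the other remaining labels, given $\sigma(i)=k$. Fix $k\ne k'$ in $S$. Every $\tilde P_{k''}$ with $k''\in S$ is at least $\rho^{-2}(\tilde P_k+\tilde P_{k'})/2$. Following [16], we may therefore regard each of the other $|S|-2$ symbols as being, with probability $\rho^{-2}$, a *clone* that draws from $\tilde P_k$ or $\tilde P_{k'}$ by a fair coin.

Condition on the set of clones, of size $z$. The number of draws from $\tilde P_k$ has law $f=\mathrm{Bin}(z,\frac12)$ under $Q_k$, and the shifted law $f'$ of $1+\mathrm{Bin}(z,\frac12)$ under $Q_{k'}$. Given that number, the randomly ordered vectors have the same law in both cases. Moreover,
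$$\sum_y\frac{(f(y)-f'(y))^2}{f(y)+f'(y)}=\sum_y2^{-z}\binom{z+1}{y}\Big(\frac{z+1-2y}{z+1}\Big)^2=\frac2{z+1}.$$
This bounds the squared Hellinger distance between $f$ and $f'$. Since $z\sim\mathrm{Bin}(|S|-2,\rho^{-2})$, data processing gives
$$\|\sqrt{Q_k}-\sqrt{Q_{k'}}\|_2^2\le\mathbb E\frac2{z+1}\le\frac{2\rho^2}{|S|-1}.$$
If $\bar Q$ is the average of the $Q_k$, then $\alpha_k=Q_k/(|S|\bar Q)$. So $\mathbb E[H^2\mid S]=|S|^{-1}\sum_k\|\sqrt{Q_k}-\sqrt{\bar Q}\|_2^2$, and convexity proves (11).

Since $\sum_SL_k(\theta_k-\delta^S)=0$, the Cauchy–Schwarz inequality and (9) give
$$|\delta_i'-\delta^S|\le\rho H\Big[2\sum_{k\in S}\Big(\alpha_k+\frac1{|S|}\Big)L_k^2(\theta_k-\delta^S)^2\Big]^{1/2}\le\Gamma H\sqrt{\delta_i'+\delta^S}.$$
Thus $(\sqrt{\delta_i'}-\sqrt{\delta^S(N_i)})^2\le\Gamma H^2$. By (11), the sum of these terms over the remaining labels has mean at most $\Gamma$.

Next fix $x\in B$. The sum $Y=\sum_{k\in S}L_k(x)(\theta_k-\bar\theta(x))$ has mean zero. By (9) and (10), its variance is at most $\Gamma\mu\bar\theta(x)$. If $|S|\ge\mu/2$, then
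$$|S|\Big(\sqrt{\delta^S(x)}-\sqrt{\bar\theta(x)}\Big)^2\le\frac{2\rho^2Y^2}{\mu\,\bar\theta(x)}.$$
Otherwise the left side is at most $\Gamma\mu$, and this case has probability at most $4/\mu$. So its mean is at most $\Gamma$. Given $S$, each remaining label has count vector $x$ with probability at most $\rho/|B|$. Summing over $x$ and combining the two comparisons yields
$$\mathbb E\sum_{i:\,\sigma(i)\in S}\Big(\sqrt{\delta_i'}-\sqrt{\bar\theta(N_i)}\Big)^2\le\Gamma. \tag{12}$$

*Step 3: The estimator.* Fix a typical symbol $k_0$ and condition on $N^{k_0}=x\in B$. Let $\hat\theta$ be its estimate, and write $\bar\theta=\bar\theta(x)$ and $\psi=\kappa_x^+-\bar\theta\kappa_x$. When its denominator is nonzero, the ratio (5) equals $\bar\theta+\Delta$, where
$$\Delta=\frac{\sum_{k\in A}\psi(N^k)}{\sum_{k\in A}\kappa_x(N^k)}.$$
By (7) and (9), $|\psi|\le\Gamma\bar a_0/|B|$. For typical $k\neq k_0$, we also have
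$$\mathbb E\psi(N^k)^2\le\Gamma p_k(\theta_k+\bar\theta)/|B|^2 .$$
If $a_0>2Tr$, this follows from (6) and $\bar\theta\ge a_0^2/4$. If $a_0\le2Tr$, it holds because $\bar\theta\le\Gamma$, $|\kappa_x^+|\le\Gamma/|B|$, and the support $B+e_0$ of $\kappa^+_x$ has probability at most $p_k\theta_k$.

Let $\Xi=1+\mu e^{-Tr}+|\{k\text{ atypical}:N^k\in B^+\}|$. By (6), $\mathbb E\Xi\le1+\mu e^{-Tr}+\eta$. Center the terms of the typical symbols other than $k_0$. Then (8) and (10) give
$$|B|\sum_k\kappa_x(N^k)=\mu_x+\xi_1+\varepsilon_1,\qquad|B|\sum_k\psi(N^k)=\xi_2+\varepsilon_2,$$
where
$$\mathbb E\xi_1^2\le\Gamma\mu,\qquad\mathbb E\xi_2^2\le\Gamma\mu\bar\theta,\qquad|\varepsilon_1|+|\varepsilon_2|/\bar a_0\le\Gamma\Xi .$$
The remainders $\varepsilon_1,\varepsilon_2$ collect the bias, the terms of $k_0$, and the atypical symbols.

By (9) and the clipping in rule 3,
$$(\sqrt{\hat\theta}-\sqrt{\bar\theta})^2\le e^{-Tr}+\min\{\Gamma,\ |\Delta|,\ \Delta^2/\bar\theta\}.$$
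The event $|\xi_1+\varepsilon_1|>\mu_x/2$ has probability at most $\Gamma\,\mathbb E\Xi/\mu$, by the Chebyshev and Markov inequalities. On this event we use the bound $\Gamma$. Off it, $|\Delta|\le2\rho(|\xi_2|+|\varepsilon_2|)/\mu$, and there are three cases.

- If $|\xi_2|\ge|\varepsilon_2|$, the minimum is at most $\Gamma\xi_2^2/(\mu^2\bar\theta)$, which has mean at most $\Gamma/\mu$.
- If $|\xi_2|<|\varepsilon_2|$ and $a_0\le2Tr$, it is at most $|\Delta|\le\Gamma\Xi/\mu$.
- If $|\xi_2|<|\varepsilon_2|$ and $a_0>2Tr$, it is at most $\Gamma\min\{1,(\Xi/\mu)^2\}\le\Gamma\Xi/\mu$.

Multiply by $P_{k_0}(x)$ and sum over $k_0$ and $x$. These weights total $\mu$, so
$$\mathbb E\sum_{i:\,\sigma(i)\in S}\Big(\sqrt{\hat\theta_i}-\sqrt{\bar\theta(N_i)}\Big)^2\le\Gamma(1+\mu e^{-Tr}+\eta). \tag{13}$$

*Step 4: Combining the bounds.* For $\sigma(i)\in S$, we have $\delta_i',\hat\theta_i\in I$ and $\hat\theta_i\ge e^{-Tr}$. So (1) gives $\ell(\delta_i',\hat\theta_i)\le\Gamma(\sqrt{\delta_i'}-\sqrt{\hat\theta_i})^2$.

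If $N_i\in B$ and $i$ carries an atypical symbol $k$, then $\delta_i'=\theta_k$ and $|\sqrt{\theta_k}-\sqrt{\hat\theta_i}|\le2Z_k$. Here (1) gives $\ell(\delta_i',\hat\theta_i)\le CZ_k^3$.

By (12) and (13), the total is at most $\Gamma(1+\mu e^{-Tr}+\eta)$. Since $Z_k^3\le Ce^{Z_k-Tr/2}$ for atypical $k$, the lemma follows. ∎

To sum over cells we need an exponential moment.

**Lemma VI.4.** *There is an absolute constant $C_1\ge1$ such that, for $Y\sim\mathrm{Poi}(\theta)$ and $\zeta=\zeta(\theta,\lfloor\sqrt Y\rfloor)$,*
$$\mathbb E[e^\zeta\mathbf 1\{Y\ge1\}]\le C_1\mathbb P(Y\ge1),\qquad\mathbb E[Ye^\zeta]\le C_1\theta .$$

*Proof.* Note that $\mathbb P(Y\ge1)\asymp\min(1,\theta)$. We split according to $a=\lfloor\sqrt Y\rfloor\ge1$.

If $a^2\le4\theta$, then $\theta\ge1/4$, $Y\le16\theta$, and $\zeta\le5|\sqrt\theta-a|\le5|\sqrt\theta-\sqrt Y|+5$. Both bounds for this part follow from (2).

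If $a^2>4\theta$ and $a<10$, then $\zeta\le10$ and $Y<100$, so both bounds are immediate.

If $a^2>4\theta$ and $a\ge10$, put $u=\log(a^2/\theta)>\log4$. Then $\zeta\le2au\le a^2u/5$, while $\ell(a^2,\theta)=a^2(u-1+e^{-u})\ge0.45\,a^2u$. By (2),
$$e^{\zeta(\theta,a)}\,\mathbb P(Y\ge a^2)\le(\theta/a^2)^{a^2/4}\le\min(1,\theta)\,4^{1-a^2/4}.$$
This is summable over $a$, even after multiplication by $(a+1)^2$. ∎

**Lemma VI.5.** *For each level $\lambda\ge\lambda_0$, the labels of that level handled by rule 3 satisfy $\mathbb E\sum_i\ell(\delta_i,\hat\theta_i)\le7s\lambda^{-1/4}$.*

*Proof.* Let $M=\lfloor\sqrt\lambda\rfloor$. Since $T=\lceil5\log\lambda\rceil$ and $r\ge1$, we can fix $C_0$ so that the factor $\Gamma$ of Lemma VI.3 obeys
$$(3T)^r\,\Gamma\le\lambda^{-1/4}M^r,\qquad\Gamma e^{-Tr/2}\le\lambda^{-2}C_1^{-r}.$$

Given $a$ of level $\lambda$, replace each nonzero $a_j$ by any integer in $((a_j-1)M,\,a_jM]$. This produces $M^r$ points counted by $V$, and different $a$ produce different points. Hence $\sum_aM^{r}\le V$. The first terms of Lemma VI.3 thus total at most $V\lambda^{-1/4}$ per large class, and at most $s\lambda^{-1/4}$ in all.

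A vector $x$ of level $\lambda$ satisfies $1<2\lambda\sum_j\beta_jx_j$. So the second terms total at most
$$\frac2\lambda\sum_{k,j}\beta_j\,\mathbb E\big[N_j^k\,e^{Z_k}C_1^{-r}\big],$$
where $Z_k$ and $r$ are evaluated at the count vector $N^k$. The variable $e^{Z_k}C_1^{-r}$ is a product of independent factors $F_j$, one for each coordinate. Lemma VI.4 gives $\mathbb E[N_j^kF_j]\le\theta_{kj}$ for all $j$, and $\mathbb EF_j\le1$ for $j\ge1$. It also gives $\mathbb EF_0\le1+e^{\sqrt{\theta_k}-\theta_k}\le3$. The display is therefore at most $6\lambda^{-1}\sum_j\beta_jm_j\le6s/\lambda$. ∎

We now finish the proof. Since $\sum_i\delta_i=n$, the regret (3) equals
$$\frac1n\,\mathbb E\sum_i\delta_i\log\frac{\delta_i}{\hat\theta_i}+\mathbb E\log\frac{\sum_i\hat\theta_i}n\ \le\ \frac1n\,\mathbb E\sum_i\ell(\delta_i,\hat\theta_i). \tag{14}$$
The levels are powers of two, so rule 3 contributes at most $Cs\lambda_0^{-1/4}$ to $\mathbb E\sum_i\ell(\delta_i,\hat\theta_i)$. With Lemma VI.1, the whole sum is at most $C\lambda_0s$. If $s\le n$, then $\lambda_0\le2C_0$, and the regret is at most $Cs/n$, as required.

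If $s>n$, put $\Lambda=\lambda_0s/n\le2C_0(s/n)^5$ and use the left side of (14).

- For rule 3, $\delta_i\log(\delta_i/\hat\theta_i)\le\ell(\delta_i,\hat\theta_i)+\delta_i$. These terms total at most $Cn$ in expectation.
- For rules 1 and 2, $\delta_i\log(\delta_i/\hat\theta_i)\le\delta_i\log\Lambda+\delta_i^2/(\Lambda\hat\theta_i)$ and $\delta_i^2/\hat\theta_i\le(\delta_i-\hat\theta_i)^2/\hat\theta_i+2\delta_i$. By Lemma VI.1, these terms total at most $n\log\Lambda+Cn$ in expectation.
- By (1), $\hat\theta_i\le2\delta_i+2\ell(\delta_i,\hat\theta_i)$. Hence $\mathbb E\sum_i\hat\theta_i\le C\Lambda n$.

By Jensen's inequality, the regret is at most $2\log\Lambda+C\le C\log(1+s/n)$. ∎

### B. Proof of Theorem III.1

It remains to prove the lower bound. We first construct many symbols that can be recognized from their counts.

**Lemma VI.6.** *For every $\epsilon\in(0,1)$ there is $\gamma\in(0,\frac14)$ with the following property. Let $s\le s^*$, and let $t$ be an integer with $2\le t\le\gamma s$. Suppose that either*

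*(a) $s\le n$ and $\mathcal J=\{0,\dots,K\}$, or*

*(b) $s\ge16n$ and $\mathcal J=\{1,\dots,K\}$.*

*Then there are a set $W$ of $t$ symbols and random means $(\theta_{kj})_{k\in W,\,j\in\mathcal J}$, with $\sum_k\theta_{kj}\le m_j$, such that a decoder knowing the means recovers a uniform $k\in W$ from its class and $(N_j^k)_{j\in\mathcal J}$ with probability at least $1-\epsilon$.*

*In case (a), the values $\sqrt{\theta_{k0}}$ are independent of each other and of the other means. They are uniform on $[D_0,2D_0]$, where $D_0\ge4$ is an even integer and $4tD_0^2\le n/2$.*

*Proof.* Let $v$ be the least integer with $\sum_A\min(|A|,v)\ge s/2$. By the definition of $s^*$,
$$\sum_j\beta_jm_j\le s/2\quad\Longrightarrow\quad V(\beta)\ge v. \tag{15}$$
Keep $\min(|A|,v)$ symbols from each class. Averaging over the $t$-subsets of the kept symbols gives a set $W$ whose members have, on average, at most $2\gamma v$ classmates in $W$.

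Let $F=130/\epsilon$ and $\nu_j=m_j/s$. Call $j\in\mathcal J$ *big* if $\nu_j\ge(2F)^{-2}$, and *small* otherwise. In case (a), coordinate $0$ is big. Let $b$ be the number of big coordinates, and set
$$U=e^{8b}\prod_{j\text{ big}}(1+\sqrt{\nu_j}),\qquad\tau=\log(v/U).$$
If $\tau>4$, put $z_j=\min\{\log(1/\nu_j),\tau\}\ge1$ for small $j$. We claim that then
$$\sum_{j\text{ small}}\nu_jz_j>\tau/8. \tag{16}$$

Suppose not. Take $\beta_j=1/(8b\nu_j)$ for big $j$ and $\beta_j=2z_j/\tau$ for small $j$. In case (b), take $\beta_0=2$, which forces $a_0=0$ in the ellipsoid. Then $\sum_j\beta_jm_j\le s/2$.

A point of the ellipsoid has $\sum_{\text{big}}a_j^2/\nu_j\le8b$. Since $\sum_{a\ge0}e^{-a^2/\nu}\le1+\sqrt\nu$, its big coordinates take at most $U$ joint values. It also has $\sum_{\text{small}}z_ja_j\le\tau/2$, so $a_j=0$ whenever $z_j=\tau$. Its small coordinates thus take at most
$$e^{\tau/2}\prod_{j\text{ small}}(1-\nu_j)^{-1}\le e^{3\tau/4}$$
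joint values. Hence $V(\beta)<v$, contradicting (15). This proves (16).

Now choose the means independently for each coordinate.

- For big $j$, the values $\sqrt{\theta_{kj}}$ are independent and uniform on $[D_j,2D_j]$, where $D_j=2\lceil e^9F(1+\sqrt{\nu_j})\rceil$.
- For small $j$, a uniformly random set of $\lceil F\nu_jt\rceil$ members of $W$ has $\theta_{kj}=1$. The other members have $\theta_{kj}=0$.

If $\gamma$ is small enough in terms of $F$, then $4tD_j^2\le m_j/2$ for big $j$, and $\lceil F\nu_jt\rceil\le m_j$ for small $j$.

Say that $k$ *fits* $x$ if $\sum_{\text{big}}|\sqrt{x_j}-\sqrt{\theta_{kj}}|\le Fb$, and $\theta_{kj}=1$ for every small $j$ with $x_j\ge1$. The decoder outputs the unique fitting member of $W$ in the given class. If there is no unique such member, it outputs a fixed member of $W$. By Markov's inequality, $k$ fits $N^k$ with probability at least $1-1/F$.

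If $\tau>4$, let $Y=\sum_{\text{small}}z_j\mathbf 1\{N_j^k\ge1\}$. Its terms are independent, and $\mathbb P(N^k_j\ge1)\ge F\nu_j/2$. So $\mathbb EY\ge F\tau/16$ by (16), and $\operatorname{Var}Y\le\tau\,\mathbb EY$. By Chebyshev's inequality, $Y\ge2\tau$ with probability at least $1-64/F$. If $\tau\le4$, put $Y=0$.

Condition on the means and counts of $k$, and take $k'\ne k$. The volume of an $\ell_1$ ball shows that $k'$ meets the first fitting condition with probability at most
$$\frac{(2Fb)^b}{b!\,\prod_{j\text{ big}}D_j}\le\frac1U .$$
For each small $j$ with $N_j^k\ge1$, the probability that $\theta_{k'j}=1$ is at most $2F\nu_j\le\sqrt{\nu_j}$. So $k'$ fits with probability at most $e^{-Y/2}/U$. This is at most $e^4/v$ if $\tau\le4$ or $Y\ge2\tau$.

A union bound over classmates gives an error probability of at most $65/F+2e^4\gamma$. This is at most $\epsilon$ for small $\gamma$. ∎

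In both constructions below, the unused mass of each distribution is placed on one spare symbol outside $W$. All other symbols get zero mass. For any prior on $\Pi$, the worst-case regret of an estimator is at least the prior average of (3).

*1) The bound $\mathcal R^*\ge c\min(s^*,n)/n$.* Apply Lemma VI.6(a) with $s=\min(s^*,n)$ and $t=\lfloor\gamma s\rfloor$. The absolute constant $\epsilon$ is chosen below.

Given $(\Pi,N)$, the value $\delta_i$ minimizes the conditional mean of $\ell(\theta_{\sigma(i)},\cdot)$. Compare it with a rule that equals $n\hat\pi_i$ when $N_{i0}=0$ and some $\tilde\theta_i(\Pi,N)$ otherwise. This shows that $n$ times the average of (3) is at least
$$\mathbb E\sum_{i:\,N_{i0}\ge1}\big[\ell(\theta_{\sigma(i)},n\hat\pi_i)-\ell(\theta_{\sigma(i)},\tilde\theta_i)\big]. \tag{17}$$

For the first term, fix $k\in W$. Pair the possible values $y$ and $y+1$ of $\sqrt{\theta_k}$, where $\lfloor y\rfloor$ is even. Condition on the pair, on $\sigma$, and on all other means in $W$. The spare symbol has target mean at least $n/2\ge4D_0^2$, so the square root of that mean differs by at most one between the two hypotheses.

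The Hellinger affinity of $\mathrm{Poi}(u)$ and $\mathrm{Poi}(v)$ is $e^{-(\sqrt u-\sqrt v)^2/2}$. The two laws of the data therefore have affinity at least $e^{-1}$, and their pointwise minimum has mass at least $e^{-2}/2$. At least $e^{-2}/2-e^{-16}\ge1/16$ of this mass lies in $\{N_0^k\ge1\}$. By (1), the average loss of any estimate over the two hypotheses is at least $1/4$. So the first term of (17) is at least $t/64$.

For the second term, let $k$ be the decoder's output at label $i$. Set $\tilde\theta_i=\theta_k$ if $|\sqrt{N_{i0}}-\sqrt{\theta_k}|\le M$, and $\tilde\theta_i=N_{i0}$ otherwise. Put $X=|\sqrt{N_{i0}}-\sqrt{\theta_{\sigma(i)}}|$. Since $\tilde\theta_i\ge1$, (1) bounds the loss by $(M+X+2)^4$. The loss is zero if decoding is correct and $X\le M$. By (2) and the Cauchy–Schwarz inequality, the second term is at most
$$CM^4\big(t\sqrt{\epsilon+2e^{-M^2}}+1\big),$$
where the final $1$ accounts for the spare symbol.

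Choose $M$ large and then $\epsilon$ small, so that this is at most $t/200+C$. Since $s\ge\min(d,n^{1/3})$, (17) is at least $cs$ when $n_0$ is large.

*2) The logarithmic bound.* Take $\epsilon=0.01$ with its constant $\gamma$, and let $b=\lfloor\gamma s^*/n\rfloor$. If $b<10^4$, then $s^*\le Cn$ and the first bound suffices. Otherwise apply Lemma VI.6(b) with $s=s^*$ and $t=nb$. Fix side means for which the decoding error is at most $\epsilon$.

Split $W$ into $n$ blocks of size $b$. Choose one symbol uniformly and independently from each block, and let $\pi$ be uniform on the chosen symbols. Draw a fresh symbol $Y^*$ from $\pi$, and let $Y\in W$ be the decoder's output at its label. Then $\mathbb P(Y\ne Y^*)\le\epsilon$, because $Y^*$ is uniform on $W$ and independent of the side counts.

Given $(\Pi,N)$, the label of $Y^*$ has law $\delta/n$. Push both $\delta/n$ and $\hat\pi$ through the decoder. Let $\hat q(y)$ be the conditional probability of $y$, given its block, under the image of $\hat\pi$. Data processing and the chain rule give
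$$\mathbb E\,d_{KL}(\delta/n\,\|\,\hat\pi)\ge\mathbb E\log\frac1{\hat q(Y)}-H\big(Y\mid\text{block of }Y,\Pi,N\big).$$
By Fano's inequality, the entropy is at most $\log2+\epsilon\log b$.

With probability $e^{-1}$, the block of $Y^*$ has no target count. In that case $Y^*$ is uniform on its block, given the block, $N$ and $\sigma$. At most $\sqrt b$ symbols in a block have $\hat q>b^{-1/2}$. Hence $\hat q(Y)\le b^{-1/2}$ with probability at least $e^{-1}-b^{-1/2}-\epsilon$. It follows that
$$\mathcal R^*\ge0.16\log b-\log2\ge0.08\log b\ge c\log(1+s^*/n).\qquad∎$$

### C. Proof of Theorem IV.1

The definition of $\bar s$ is equivalent to
$$\bar s=w\prod_{j=0}^K\max\Big\{1,\sqrt{m_j/\bar s}\Big\}.$$
If $\sum_j\beta_jm_j\le\bar s$, the ellipsoid contains the box $0\le a_j\le\sqrt{m_j/\bar s}$. Then $V(\beta)\ge\bar s/w$. So every $\beta$ has $s(\beta)\ge\min(d,\bar s)$.

For the upper bound, let $\nu_j=m_j/(30\bar s)$ and $J=\{j:\nu_j\ge1\}$. Take $\beta_j=1/(|J|\nu_j)$ on $J$, and $\beta_j=2$ elsewhere. Counting as in Lemma VI.6, and using $2e<\sqrt{30}$,
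$$V(\beta)\le\prod_{j\in J}e(1+\sqrt{\nu_j})\le\prod_{j\in J}\sqrt{m_j/\bar s}\le\bar s/w .$$
Substituting in $s(\beta)$ gives the claim. ∎

### D. Proof of Theorem IV.2

Let $x=K/\log n\ge1$ and $u=\log n/\log(ex)$, so that $1\le u\le\log n$. By Theorem III.1, it suffices to show that $s^*\asymp n/u$.

For the upper bound, let $q=\lfloor u/20\rfloor$. If $q=0$, taking every $\beta_j=2$ gives $s^*\le4n+1\le Cn/u$. Otherwise take every $\beta_j=1/q$. Since $K/u=x\log(ex)\le x^2$,
$$V(\beta)\le\binom{K+1+q}{q}\le\Big(\frac{3eK}q\Big)^q\le(60ex^2)^{u/20}\le\sqrt n .$$
So $s^*\le2n/q+\sqrt n\le Cn/u$.

For the lower bound, suppose $\sum_j\beta_jm_j\le n/(500u)$. Then at least $K'=\lceil K/2\rceil$ side coordinates have $\beta_j\le1/(250u)$. Let $q=\min(\lceil u\rceil,K')\le2u$. The ellipsoid contains every vector that has values in $\{1,\dots,11\}$ on $q$ of these coordinates and is zero elsewhere. Thus $V(\beta)\ge(11K'/q)^q$.

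If $q=K'$, this is at least $11^{K/2}\ge n$. Otherwise it is at least $(ex)^u=n$. In both cases $s(\beta)\ge n$. Therefore $s^*\ge n/(500u)$. ∎

## References

[1] H. Balasundaram and A. Thangaraj, "Distribution estimation with side information," arXiv:2601.08535, 2026.

[2] H. Balasundaram, S. S. Narashiman, P. Mathur and A. Thangaraj, "Semantic smoothing for language models via distribution estimation and embeddings," arXiv:2605.07994, 2026.

[3] A. Orlitsky and A. T. Suresh, "Competitive distribution estimation: Why is Good-Turing good," NeurIPS, 2015.

[4] G. Valiant and P. Valiant, "Instance optimal learning of discrete distributions," STOC, 2016.

[5] Y. Han, J. Niles-Weed, Y. Shen and Y. Wu, "Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation," arXiv:2509.07355, 2025.

[6] K. W. Church and W. A. Gale, "A comparison of the enhanced Good-Turing and deleted estimation methods for estimating probabilities of English bigrams," *Computer Speech and Language*, vol. 5, 1991.

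[7] M. Falahatgar, M. Ohannessian, A. Orlitsky and V. Pichapati, "Towards competitive N-gram smoothing," AISTATS, 2020.

[8] A. Raghunathan, G. Valiant and J. Zou, "Estimating the unseen from multiple populations," ICML, 2017.

[9] S. D. Zhao, "Simultaneous estimation of normal means with side information," arXiv:1908.06129, 2019.

[10] S. Jana, Y. Polyanskiy and Y. Wu, "Optimal empirical Bayes estimation for the Poisson model via minimum-distance methods," arXiv:2209.01328, 2022.

[11] S. Jana, Y. Polyanskiy, A. Teh and Y. Wu, "Empirical Bayes via ERM and Rademacher complexities: the Poisson model," COLT, 2023.

[12] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, 1953.

[13] J. Acharya, A. Jafarpour, A. Orlitsky and A. T. Suresh, "Optimal probability estimation with applications to prediction and classification," COLT, 2013.

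[14] E. Greenshtein and Y. Ritov, "Asymptotic efficiency of simple decisions for the compound decision problem," in *Optimality: The Third Erich L. Lehmann Symposium*, 2009.

[15] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584.

[16] V. Feldman, A. McMillan and K. Talwar, "Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling," FOCS, 2021.

[17] L. Paninski, "Variational minimax estimation of discrete distributions under KL loss," NeurIPS, 2004.
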